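# Short Proofs of Consistency and Estimation Error Bounds for Partial-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *partial-label learning* (PLL), the learner sees for each instance only a set of labels that contains the correct one. Lv et al. (2020) showed that the minimal loss over this set is *classifier-consistent*, and they bounded the *estimation error* of its empirical minimizer. Their analysis uses Lagrange multipliers, McDiarmid's inequality, the symmetrization inequality and two contraction inequalities, the second of which rests on the sharp Khintchine inequality. This paper proves both theorems without invoking any of these. Consistency follows from one comparison of the two risks, obtained by looking at the best wrong label. The error bound follows from one induction over the sample, in which each example is exchanged for a vector of random signs. The proofs are self-contained, and the resulting bound has smaller constants.

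## 1. Introduction

Annotators can often narrow the class of an instance down to a few possibilities without being able to choose among them. *Partial-label learning* (PLL) studies what can be learned from such *candidate sets* (Cour et al., 2011; Liu & Dietterich, 2014). A natural objective charges a classifier only for the candidate it fits best (Hüllermeier, 2014; Cabannes et al., 2020; Lv et al., 2020).

Lv et al. (2020) supported this *minimal loss* with two theorems. The first says that, when labels are deterministic and no wrong label is always a candidate, the partial-label risk and the ordinary risk have the same minimizer. The second bounds the excess partial-label risk of empirical risk minimization by the Rademacher complexities of the output coordinates. Together they form the theoretical guarantee of that paper, so we prove both.

Most of the work lies in the second theorem. Its proof moves from the excess risk to the output coordinates through several intermediate quantities, with a different general inequality at each move. We show that a direct comparison is enough. The contributions are the following.

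- For consistency, we bound the partial-label risk above by the ordinary risk and below by a multiple of its truncation. This gives existence and uniqueness of the minimizer at once.
- For the estimation error, we prove one inequality about a *single example* and iterate it. For $c$ classes and a Euclidean Lipschitz constant $L_\ell$, the coefficient of the complexity term drops from $4\sqrt2\,cL_\ell$ to $2\sqrt c\,L_\ell$.

## 2. Background

This section fixes the notation and reviews the work closest to our arguments.

### 2.1. Ordinary Multi-Class Classification

Let $(X,Y)$ be a random pair in $\mathcal X\times[c]$, where $[c]=\{1,\dots,c\}$ and $c\ge2$. Let $\boldsymbol e^1,\dots,\boldsymbol e^c$ be the standard basis of $\mathbb R^c$, and let $\mathcal G$ be a class of measurable classifiers $\boldsymbol g:\mathcal X\to\mathbb R^c$. For a non-negative loss $\ell$, the ordinary risk is
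$$
\mathcal R(\boldsymbol g)=\mathbb E\,\ell(\boldsymbol g(X),\boldsymbol e^Y),
$$
and $\boldsymbol g^*$ denotes a minimizer over $\mathcal G$.

The *cross-entropy* loss is $\ell(\boldsymbol u,\boldsymbol e^i)=-\log u_i\in[0,\infty]$, for probability vectors $\boldsymbol u$. The *mean squared error* loss is $\ell(\boldsymbol u,\boldsymbol e^i)=\|\boldsymbol u-\boldsymbol e^i\|_2^2$. Each vanishes exactly when $\boldsymbol u=\boldsymbol e^i$.

### 2.2. Partial-Label Learning

In PLL one observes $Z=(X,S)$, where $S\subseteq[c]$ is non-empty and $Y\in S$ almost surely. The minimal loss and its risk are
$$
\ell_{\rm PLL}(\boldsymbol u,S)=\min_{i\in S}\ell(\boldsymbol u,\boldsymbol e^i),
\qquad
\mathcal R_{\rm PLL}(\boldsymbol g)=\mathbb E\,\ell_{\rm PLL}(\boldsymbol g(X),S),
$$
and $\boldsymbol g^*_{\rm PLL}$ denotes a minimizer of $\mathcal R_{\rm PLL}$ over $\mathcal G$. The *ambiguity degree* is
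$$
\gamma=\operatorname*{ess\,sup}\ \max_{j\ne Y}\Pr(j\in S\mid X,Y),
$$
and the *small ambiguity degree condition* is $\gamma<1$.

Cour et al. (2011) observed that a wrong prediction falls outside $S$ with probability at least $1-\gamma$. They deduced that the ordinary and partial zero-one risks agree up to this factor. Liu & Dietterich (2014) proved learnability under the same condition, and Cabannes et al. (2020) proved consistency of the minimal loss for structured prediction under a non-ambiguity assumption. Our Lemma 1 adapts the observation of Cour et al. to the two losses above.

### 2.3. Rademacher Complexity

For a class $\mathcal H$ of real functions, independent copies $X_i$ of $X$, and independent uniform signs $\sigma_i$, put
$$
\mathfrak R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ih(X_i)\ \ge 0.
$$
The version of Bartlett & Mendelson (2002) is at least as large, so our bound also holds with their definition. As is customary, and implicit in Lv et al. (2020), suprema over function classes are taken to be measurable.

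Rademacher bounds usually remove the loss by a contraction inequality. Lv et al. (2020) do so, as do Wang et al. (2023) for a family of losses that includes the minimal loss. Meir & Zhang (2003) proved scalar contraction by replacing one summand at a time and comparing two hypotheses. Maurer (2016) extended their method to vectors, with a constant $\sqrt2$ that comes from the sharp Khintchine inequality (Szarek, 1976). Foster & Rakhlin (2019) treated the maximum norm by covering numbers, in terms of worst-case complexities.

We borrow the replacement method from Meir, Zhang and Maurer, and the use of an independent copy from classical symmetrization. We also borrow a device from online learning: a potential that combines the observed past with a Rademacher future (Rakhlin et al., 2012). The final exponential-moment calculation is that of Hoeffding (1963) and Azuma (1967). Everything used is proved below.

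## 3. Learning with Partial Labels

We now state the two theorems and relate them to the original statements.

### 3.1. Classifier-Consistency

At a given instance, at most one wrong label can have a small loss, and that label is absent from $S$ with probability at least $1-\gamma$. This gives the following comparison.

**Lemma 1.** *For the cross-entropy or mean squared error loss, every classifier $\boldsymbol g$ satisfies*
$$
(1-\gamma)\,\mathbb E\min\{\ell(\boldsymbol g(X),\boldsymbol e^Y),\tfrac12\}
\ \le\ \mathcal R_{\rm PLL}(\boldsymbol g)\ \le\ \mathcal R(\boldsymbol g). \tag{1}
$$

The *deterministic scenario* means that some $\boldsymbol g^{**}\in\mathcal G$ satisfies $\boldsymbol g^{**}(X)=\boldsymbol e^Y$ almost surely. Membership in $\mathcal G$ is part of the setting of Lv et al., who identify $\boldsymbol g^*$ with $\boldsymbol g^{**}$ and use $\mathcal R(\boldsymbol g^*)=0$.

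**Theorem 1** (Lv et al., 2020, Theorem 1). *Assume the deterministic scenario and $\gamma<1$, and let $\ell$ be the cross-entropy or mean squared error loss. Then $\mathcal R_{\rm PLL}$ and $\mathcal R$ each have exactly one minimizer, up to almost sure equality, and $\boldsymbol g^*_{\rm PLL}=\boldsymbol g^*=\boldsymbol g^{**}$.*

Appendices A and B contain the proofs.

### 3.2. Estimation Error Bound

Here neither the deterministic scenario nor $\gamma<1$ is needed, and the loss is general. Let $Z_i=(X_i,S_i)$, $i\in[n]$, be independent copies of $Z$, and let $\widehat{\boldsymbol g}_{\rm PLL}$ minimize $\sum_i\ell_{\rm PLL}(\boldsymbol g(X_i),S_i)$ over $\mathcal G$.

Assume that $\mathcal G\subseteq\bigoplus_{y\in[c]}\mathcal G_y$ is uniformly bounded. Assume also that, for all labels $i$ and all values $\boldsymbol u,\boldsymbol v$ taken by members of $\mathcal G$,
$$
0\le\ell(\boldsymbol u,\boldsymbol e^i)\le M,
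\qquad
|\ell(\boldsymbol u,\boldsymbol e^i)-\ell(\boldsymbol v,\boldsymbol e^i)|\le L\|\boldsymbol u-\boldsymbol v\|_\infty. \tag{2}
$$

**Theorem 2.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathcal R_{\rm PLL}(\widehat{\boldsymbol g}_{\rm PLL})-\mathcal R_{\rm PLL}(\boldsymbol g^*_{\rm PLL})
\le 2L\sum_{y=1}^c\mathfrak R_n(\mathcal G_y)+2M\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{3}
$$

Appendix C contains the proof. Theorem 2 of Lv et al. is Eq. (3) with $4\sqrt2\,cL_\ell$ in place of $2L$ and $\log(2/\delta)$ in place of $\log(1/\delta)$. If the loss is $L_\ell$-Lipschitz in any $p$-norm, $1\le p\le\infty$, then Eq. (2) holds with $L=c^{1/p}L_\ell\le cL_\ell$. Their theorem therefore follows for each of these norms. For the Euclidean norm, which their proof uses, we get $2L=2\sqrt c\,L_\ell$.

Since Eq. (1) is quantitative, the two results can be combined. Write $\varepsilon_n$ for the right side of Eq. (3). For the mean squared error loss, under the assumptions of both theorems, with probability at least $1-\delta$,
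$$
\mathbb E_X\min\{\|\widehat{\boldsymbol g}_{\rm PLL}(X)-\boldsymbol g^*(X)\|_2^2,\tfrac12\}\le\frac{\varepsilon_n}{1-\gamma}.
$$
Thus the learned classifier itself converges to $\boldsymbol g^*$ in probability whenever the complexities tend to zero.

## 4. Comparison with Existing Proofs

**Consistency.** The original proof identifies $\boldsymbol g^*$ by Lagrange multipliers, separately for each loss. It then evaluates $\mathcal R_{\rm PLL}(\boldsymbol g^*)$ by a chain of integrals and proves uniqueness by contradiction. Lemma 1 replaces all three steps. The original argument is already elementary and uses $\gamma<1$ for the same reason as ours, so the gain here is brevity and a quantitative conclusion.

**Estimation error.** The shortest route we know from existing tools already improves on the original. It notes that a minimum of Lipschitz functions is Lipschitz, much as in the treatment of $K$-means by Maurer (2016), and applies vector contraction directly. Most of the work then remains inside the cited inequalities.

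| Ingredient | Lv et al. (2020) | Shortened route | This paper |
|---|---|---|---|
| Scalar contraction, with induction on the labels | used | not used | not used |
| Khintchine inequality | used | used | not used |
| Symmetrization inequality for the sample | used | used | replaced by Lemma 2 |
| Vector contraction, with its own induction on the sample | used | used | replaced by Lemma 2 |
| Exponential-moment induction on the sample | through McDiarmid (1989) | through McDiarmid (1989) | written out |

Two observations account for the saving. First, the sign of *one coordinate* can choose between two classifiers, which replaces the Khintchine inequality by an identity. Second, the exponential-moment induction needs only a supermartingale. It can therefore introduce the signs and remove the loss as it goes, and the Rademacher complexity of the loss class never appears.

## 5. Conclusion

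We gave self-contained proofs of the classifier-consistency and the estimation error bound of the minimal loss. Each rests on one comparison at a single example. The statements of Lv et al. (2020) follow in full, with smaller constants in the error bound.

---

# Supplementary Material

## A. Proof of Lemma 1

The upper bound holds because $Y\in S$.

For the lower bound, condition on $(X,Y)$ and write $\boldsymbol u=\boldsymbol g(X)$ and $\ell_i=\ell(\boldsymbol u,\boldsymbol e^i)$. Distinct labels satisfy $\ell_i+\ell_j\ge1$. For cross-entropy this follows from $u_iu_j\le\frac14$, and for mean squared error from $\ell_i+\ell_j\ge\frac12\|\boldsymbol e^i-\boldsymbol e^j\|_2^2$.

Let $j$ have the smallest loss among the labels other than $Y$. Every $i\notin\{Y,j\}$ then has $2\ell_i\ge\ell_i+\ell_j\ge1$. Hence $\min_{i\in S}\ell_i\ge\min\{\ell_Y,\frac12\}$ on the event $j\notin S$, whose conditional probability is at least $1-\gamma$. Since the loss is non-negative, taking expectations gives the claim. ∎

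## B. Proof of Theorem 1

By Eq. (1) and $\gamma<1$, each of the two risks vanishes exactly when $\ell(\boldsymbol g(X),\boldsymbol e^Y)=0$ almost surely, that is, when $\boldsymbol g(X)=\boldsymbol g^{**}(X)$ almost surely. Both risks are non-negative and $\boldsymbol g^{**}\in\mathcal G$, so these classifiers are precisely their minimizers. ∎

## C. Proof of Theorem 2

For $z=(x,s)$, define the excess loss and the excess risk by
$$
f(\boldsymbol g,z)=\ell_{\rm PLL}(\boldsymbol g(x),s)-\ell_{\rm PLL}(\boldsymbol g^*_{\rm PLL}(x),s),
\qquad
F(\boldsymbol g)=\mathbb Ef(\boldsymbol g,Z).
$$
Then $|f|\le M$. Applying Eq. (2) to a label of $s$ that attains the minimum for $\boldsymbol g(x)$ gives
$$
f(\boldsymbol h,z)-f(\boldsymbol g,z)\le L\|\boldsymbol g(x)-\boldsymbol h(x)\|_\infty
\qquad(\boldsymbol g,\boldsymbol h\in\mathcal G). \tag{4}
$$
Let $\boldsymbol\sigma,\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_n$ be uniform on $\{\pm1\}^c$, independent of one another and of the data. All suprema are over $\mathcal G$. We first exchange one example for one sign vector.

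**Lemma 2.** *For every bounded function $A:\mathcal G\to\mathbb R$,*
$$
\mathbb E\sup_{\boldsymbol g}\big[A(\boldsymbol g)+F(\boldsymbol g)-f(\boldsymbol g,Z)\big]
\le
\mathbb E\sup_{\boldsymbol g}\big[A(\boldsymbol g)+2L\langle\boldsymbol\sigma,\boldsymbol g(X)\rangle\big].
$$

*Proof.* Put $\Psi(x)=\mathbb E_{\boldsymbol\sigma}\sup_{\boldsymbol q}[A(\boldsymbol q)+2L\langle\boldsymbol\sigma,\boldsymbol q(x)\rangle]$. We claim that for all $x,\boldsymbol g,\boldsymbol h$,
$$
\tfrac12\big(A(\boldsymbol g)+A(\boldsymbol h)\big)+L\|\boldsymbol g(x)-\boldsymbol h(x)\|_\infty\le\Psi(x). \tag{5}
$$
The left side is symmetric in $\boldsymbol g,\boldsymbol h$, so we may assume that the norm equals $g_y(x)-h_y(x)$ for some coordinate $y$. In the supremum defining $\Psi(x)$, choose $\boldsymbol q=\boldsymbol g$ if $\sigma_y=1$ and $\boldsymbol q=\boldsymbol h$ otherwise. The other signs are independent of this choice and contribute zero on average. The expected value of the choice is therefore exactly the left side of Eq. (5), which proves the claim.

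Now put $U(z,z')=\sup_{\boldsymbol g}[A(\boldsymbol g)+f(\boldsymbol g,z')-f(\boldsymbol g,z)]$. Using Eqs. (4) and (5) at both $z=(x,s)$ and $z'=(x',s')$,
$$
\begin{aligned}
U(z,z')+U(z',z)
&=\sup_{\boldsymbol g,\boldsymbol h}\Big[A(\boldsymbol g)+A(\boldsymbol h)+\big(f(\boldsymbol h,z)-f(\boldsymbol g,z)\big)+\big(f(\boldsymbol g,z')-f(\boldsymbol h,z')\big)\Big]\\
&\le\Psi(x)+\Psi(x').
\end{aligned}
$$
For an independent copy $Z'$ of $Z$, this gives $\mathbb EU(Z,Z')\le\mathbb E\Psi(X)$. The left side of the lemma is at most $\mathbb EU(Z,Z')$, because $F(\boldsymbol g)=\mathbb Ef(\boldsymbol g,Z')$ and $\sup\mathbb E\le\mathbb E\sup$. ∎

We now make this exchange for each example in turn. For $0\le k\le n$, let
$$
V_k=\mathbb E_{>k}\sup_{\boldsymbol g}\Big[\sum_{i\le k}\big(F(\boldsymbol g)-f(\boldsymbol g,Z_i)\big)+2L\sum_{i>k}\langle\boldsymbol\sigma_i,\boldsymbol g(X_i)\rangle\Big],
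$$
where $\mathbb E_{>k}$ integrates out $(X_i,\boldsymbol\sigma_i)_{i>k}$. Thus $V_k$ is a function of $Z_1,\dots,Z_k$. At the two ends,
$$
V_0\le2Ln\sum_{y=1}^c\mathfrak R_n(\mathcal G_y),
\qquad
V_n\ge nF(\widehat{\boldsymbol g}_{\rm PLL}). \tag{6}
$$
The first inequality takes the supremum separately in each coordinate. The second holds because empirical risk minimization gives $\sum_if(\widehat{\boldsymbol g}_{\rm PLL},Z_i)\le0$.

Fix $Z_1,\dots,Z_{k-1}$. Apply Lemma 2 with $A$ equal to the sum of the terms with $i\ne k$, and then integrate over the indices $i>k$. This gives
$$
\mathbb E_{Z_k}V_k\le V_{k-1}.
$$
Moreover, changing $Z_k$ changes $V_k$ by at most $2M$, since $|f|\le M$. So $V_k$ ranges over an interval of length at most $2M$.

Let $\psi(\lambda)=\log\mathbb E_{Z_k}e^{\lambda V_k}$. Then $\psi(0)=0$ and $\psi'(0)\le V_{k-1}$. Also $\psi''\le M^2$, because $\psi''(\lambda)$ is the variance of $V_k$ under the law reweighted by $e^{\lambda V_k}$, which is supported in the same interval. Hence, for $\lambda>0$,
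$$
\mathbb E_{Z_k}e^{\lambda V_k}\le e^{\lambda V_{k-1}+\lambda^2M^2/2}.
$$
Iterating over $k=n,\dots,1$ and applying Markov's inequality,
$$
\Pr(V_n>V_0+t)\le e^{-\lambda t+n\lambda^2M^2/2}.
$$
The theorem is trivial if $M=0$. Otherwise take $t=M\sqrt{2n\log(1/\delta)}$ and $\lambda=t/(nM^2)$, so that the right side equals $\delta$. By Eq. (6), with probability at least $1-\delta$,
$$
F(\widehat{\boldsymbol g}_{\rm PLL})\le\frac{V_0+t}{n}\le2L\sum_{y=1}^c\mathfrak R_n(\mathcal G_y)+2M\sqrt{\frac{\log(1/\delta)}{2n}},
$$
which is Eq. (3). ∎
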